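# Dyn-Gap: Dynamic Clipping for Privately Learning Gaussians with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time methods for learning a $d$-dimensional Gaussian under concentrated differential privacy spend $d^{3/2}\sqrt{\log\kappa}/\mu$ samples on the condition number $\kappa$, where $\mu$ is the privacy budget. This exceeds the packing lower bound by a factor of $\sqrt d$. We close this gap with a polynomial-time algorithm, Dyn-Gap, that satisfies $\mu$-Gaussian differential privacy (GDP). It learns the eigenspace below each large spectral gap using geometrically decaying clipping bounds and noise levels. A semidefinite certificate keeps the sensitivity proportional to the clipping bound on every dataset. For total variation error $\alpha$ and a mean of norm at most $R$, the sample complexity is
$$\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\mu}+\frac{d\sqrt{\log\kappa}+\sqrt{d\log R}}{\mu}\Big).$$
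The algorithm also adapts to the unknown eigenvalues $\lambda_1\le\dots\le\lambda_d$ of the covariance: $d^2\log\kappa$ can be replaced by $\sum_{i<j}\log(\lambda_j/\lambda_i)$. We prove a corresponding lower bound for every spectrum.

## 1 Introduction

Learning a multivariate Gaussian is a basic problem in private machine learning. The learner receives independent samples from $\mathcal N(\theta,\Sigma)$, where
$$\|\theta\|\le R,\qquad I\preceq\Sigma\preceq\kappa I,\tag{1}$$
and must output a Gaussian within total variation distance $\alpha$ of it. Without privacy, $R$ and $\kappa$ play no role. With privacy, the learner must also pay to locate the distribution within this range.

Under pure and approximate differential privacy (DP), polynomial-time learners with near-optimal sample complexity are known [Hopkins et al., 2023]. A gap has remained for the notions that describe Gaussian noise, namely zero-concentrated DP (zCDP) and GDP. To our knowledge, the best polynomial-time bound under $(\mu^2/2)$-zCDP is still that of Kamath et al. [2019]:
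$$\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\mu}+\frac{d^{3/2}\sqrt{\log\kappa}+\sqrt{d\log R}}{\mu}\Big).\tag{2}$$
Packing arguments show only that $d\sqrt{\log\kappa}/\mu$ samples are needed for the condition number.

The method behind (2) runs about $\log\kappa$ rounds with equal budgets. Each round releases a clipped second-moment matrix of $n$ samples, with sensitivity about $d/n$. The operator norm of the noise is $\sqrt d$ times its entrywise size, which gives $d^{3/2}$. However, $\Sigma$ has only $d$ eigenvalues. When $\log\kappa\gg d$, most rounds pass through scales that contain no eigenvalue. All that is learned in those rounds is a subspace, and a typical sample barely moves it.

Zhu et al. [2025] addressed a similar overestimate of sensitivity in decentralized learning. They let the clipping bound decay geometrically with the quantity being clipped, tie the noise to that bound, and spread the GDP budget unevenly over the steps. This suggests a question: *Can dynamic clipping bounds and budgets, applied to eigenspaces, attain the optimal dependence on $\kappa$ in polynomial time?*

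We show that they can. Our contributions are as follows.

- We design Dyn-Gap, which removes the large gaps in the spectrum one at a time. It clips the error of an estimated spectral projector, halves the clipping bound at every step, and assigns budgets according to the dimension of the eigenspace. An efficiently computable gate makes these steps private on all inputs.
- We prove that it replaces $d^{3/2}\sqrt{\log\kappa}$ in (2) by $\sqrt{H(\Sigma)}$ (Theorem 1), where
$$H(\Sigma)=\sum_{i<j}\ln\frac{\lambda_j}{\lambda_i}=\sum_{k=1}^{d-1}k(d-k)\ln\frac{\lambda_{k+1}}{\lambda_k}\le\frac{d^2}{4}\ln\kappa.\tag{3}$$
- We prove that this term is necessary, up to a lower-order correction, even for a learner that knows each eigenvalue within a factor of two (Theorem 2). With known lower bounds, this determines the sample complexity up to logarithmic factors (Corollary 1 and Remark 2).

## 2 Preliminary and Related Work

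**Differential privacy.** Two datasets are adjacent if they differ in one record. The sensitivity of a query is the largest Euclidean distance between its values on adjacent datasets.

**Definition 1** ($\mu$-GDP [Dong et al., 2022]). A mechanism $\mathcal M$ is $\mu$-GDP if the following holds for all adjacent $X,X'$. At every type I error level, the best type II error for testing $\mathcal M(X)$ against $\mathcal M(X')$ is at least that for testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

**Proposition 1** (Gaussian mechanism and composition [Dong et al., 2022]). *Adding $\mathcal N(0,(\Delta/\mu)^2I)$ to a query of sensitivity at most $\Delta$ is $\mu$-GDP. An adaptive composition of mechanisms that are $\mu_1,\dots,\mu_K$-GDP is $(\sum_k\mu_k^2)^{1/2}$-GDP.*

A mechanism is $\rho$-zCDP if, for every $q>1$, the Rényi divergence of order $q$ between its outputs on adjacent datasets is at most $\rho q$. Our upper bound holds under GDP and our lower bound under zCDP, so by the next fact both hold under either notion.

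**Proposition 2** ([Dong et al., 2022; Bun and Steinke, 2016]). *A $\mu$-GDP mechanism is $(\mu^2/2)$-zCDP. A $(\mu^2/2)$-zCDP mechanism satisfies $\mathrm{KL}(\mathcal M(X)\|\mathcal M(X'))\le\mu^2n^2/2$ for any two datasets of size $n$.*

**Private learning of Gaussians.** Kamath et al. [2019] obtained (2) by repeatedly shrinking a clipping ellipsoid, and Biswas et al. [2020] gave a practical version. Under pure $\epsilon$-DP, the condition number costs about $d^2\log\kappa/\epsilon$ samples [Alabi et al., 2023; Hopkins et al., 2023]. Under approximate DP no bound on $\kappa$ is needed [Kamath et al., 2022b; Kothari et al., 2022], but these guarantees do not imply zCDP. Our plan of estimating the eigenvalues and then closing their gaps follows Kamath et al. [2022b], who build on Singhal and Steinke [2021].

If running time is ignored, gap-based selection from a cover offers a route to square-root dependence on the logarithm of the cover size [Bun et al., 2018; Bun et al., 2019; Aden-Ali et al., 2021]. That route scores exponentially many candidates. What is new here is the polynomial running time and the adaptation to $H(\Sigma)$.

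**Dynamic clipping and stability.** The schedules of Zhu et al. [2025] extend those of Du et al. [2021]. Repeatedly transmitting a shrinking residual through Gaussian noise goes back to Schalkwijk and Kailath [1966]. Our gate uses the distance-to-instability idea of Dwork and Lei [2009]. Computing such distances through convex relaxations follows Kothari et al. [2022] and Hopkins et al. [2023]. Fourth-moment certificates for Gaussian samples appear in Barak et al. [2012]. We prove everything that we need about our relaxation.

## 3 Algorithm Development

**Data model.** Let $d\ge2$, $\kappa,R\ge2$, $\mu\in(0,1]$ and $\alpha,\beta\in(0,1/2)$. The input has $3n$ records, where $n\ge\max\{200,d\}$. We pair the first $2n$ records and divide their differences by $\sqrt2$, obtaining $x_1,\dots,x_n$. The remaining records $x'_1,\dots,x'_n$ are used for the mean. Only the utility analysis needs the following assumption, under which $x_i\sim\mathcal N(0,\Sigma)$.

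**Assumption 1.** The records are independent samples from a Gaussian satisfying (1).

Eigenvalues are listed in increasing order. We write $s_k(S)$ for the sum of the $k$ smallest eigenvalues of $S$, which is concave in $S$. For matrices, $\|\cdot\|$ is the operator norm. We identify the space $\mathbb S^d$ of symmetric matrices, with the Frobenius inner product, with $\mathbb R^D$ for $D=d(d+1)/2$. For $A,B\in\mathbb S^d$, $AB^*$ is their $D\times D$ outer product. Finally, $\mathrm{Clip}(\cdot\,;C)$ is the projection onto the Euclidean (or Frobenius) ball of radius $C$.

**A certificate of stability.** Let $\mathcal Y=(y_1,\dots,y_n)$ be any dataset with $\|y_i\|^2\le\kappa n$. Put $Y_i=y_iy_i^\top$, $m=\lfloor n/32\rfloor$ and $\Lambda=\kappa^2n^2$. Let $\mathcal Z$ be the linear space of symmetric $D\times D$ matrices whose quadratic form vanishes on every $vv^\top$.

For a level $t\in\{0,\dots,m\}$, consider the following convex constraints on $p\in\mathbb R^n$, $A_1,\dots,A_n,S\in\mathbb S^d$, $Q\in\mathbb S^D$ and $N\in\mathcal Z$:
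$$p\in[0,1]^n,\qquad\sum_ip_i\ge n-t,\qquad\|Q\|_F\le\Lambda,\qquad\|N\|_F\le\Lambda,\tag{4a}$$
$$\begin{pmatrix}p_i&A_i^*\\A_i&Q\end{pmatrix}\succeq0\quad\text{for all }i,\tag{4b}$$
$$\sum_i\big(A_iY_i^*+Y_iA_i^*-p_iY_iY_i^*\big)+N+tI_D\succeq\Big(\frac n4-t\Big)Q,\tag{4c}$$
$$S\succeq0,\qquad SS^*\preceq4Q+\frac2n(N+tI_D).\tag{4d}$$
Let $\mathcal K_t(\mathcal Y)$ be the set of matrices $S$ that occur in feasible points.

To read (4c), fix a direction $v$ and put $z_i=\langle y_i,v\rangle^2$. In the intended solution, (4c) says that $2uz_i-z_i^2$ averages at least $u^2/4$, where $u$ is three times the variance along $v$. This parabola never exceeds $u^2$, so one record has little effect. It is also near zero when $z_i$ is small, so many records must support the variance along $v$.

Define
$$\tau(\mathcal Y;k,h)=\min\big(\{m\}\cup\{t:\ s_k(S)\ge h\text{ for some }S\in\mathcal K_t(\mathcal Y)\}\big).$$
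Lemma 2 in Appendix A deterministically computes $\hat\tau\in\{\tau,\tau+1\}$ with $\hat\tau\le m$. When $\hat\tau<m$, it also returns a *witness*: a feasible point at level $\hat\tau$ with $s_k(S)\ge h$.

For thresholds $a\ge1$ and $b>0$, the procedure $\mathrm{Gate}(\mathcal Y;k,a,b)$ returns a pair $(w,P)$, where
$$w=\min\Big\{1,\ \frac{\max\{0,\ \hat\tau(\mathcal Y;k,a)-\hat\tau(\mathcal Y;k+1,b)-1\}}{m-2}\Big\}.$$
If $w>0$, then $P$ projects onto the $k$ lowest eigenvectors of the matrix $S$ in the witness for $\hat\tau(\mathcal Y;k+1,b)$. Otherwise $P=0$. Neither $w$ nor $P$ is released.

Algorithm 1 also calls two routines given in Appendix D. Spectrum estimates each eigenvalue within a factor $O(d)$. Finish is the standard shrinking-ellipsoid method.

---

**Algorithm 1: Dyn-Gap**

1. **Initialization:** Set $W=I$. Obtain $\hat\lambda_1,\dots,\hat\lambda_d$ from Spectrum.
2. For $k=1,\dots,d-1$, set
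$$a_k=600d\hat\lambda_k,\qquad b_k=\frac{\hat\lambda_{k+1}}{300d},\qquad\eta_k=\sqrt{da_k/b_k},\qquad r_k=\min\{k,d-k\},$$
$$J_k=\max\Big\{0,\Big\lfloor\log_2\frac1{n\eta_k}\Big\rfloor\Big\},\qquad\gamma_k=\max\Big\{1,\frac{2^{J_k}}{16d}\Big\}.$$
Let $\Gamma=\sum_kr_kJ_k$.
3. For each $k$ with $J_k\ge1$, in increasing order:
   - Set $y_i=\mathrm{Clip}(Wx_i;\sqrt{\kappa n})$ and $(w,P)=\mathrm{Gate}(\mathcal Y;k,a_k,b_k)$.
   - Set the per-step budget $\mu_k=\frac\mu2\sqrt{r_k/\Gamma}$. Let $\hat P_0$ be a fixed rank-$k$ orthogonal projector.
   - For $j=0,\dots,J_k-1$:
     - Set the clipping bound $C_{k,j}=\sqrt{2r_k}\,2^{-j}$ and the noise level $\sigma_{k,j}=300C_{k,j}/(n\mu_k)$.
     - Draw a standard Gaussian $G\in\mathbb S^d$ and release $Z=\hat P_j+w\,\mathrm{Clip}(P-\hat P_j;C_{k,j})+\sigma_{k,j}G$.
     - Let $\hat P_{j+1}$ project onto the $k$ highest eigenvectors of $Z$.
   - Update $W\leftarrow\big(I+(\gamma_k-1)\hat P_{J_k}\big)W$.
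4. Return $\mathrm{Finish}\big((8\hat\lambda_d)^{-1/2}W\big)$.

---

**Dynamic decreasing clipping bounds.** Each inner step halves the bound on the error of the projector, so the next step can halve both its clipping bound and its noise. Since one record changes $w$ by $O(1/n)$, the sensitivity is $O(C_{k,j}/n)$. Relative to the error bound $2^{-j}$, this is $O(\sqrt{r_k}/n)$, compared with $d/n$ for a second-moment query. This is where the factor $\sqrt d$ is saved.

**Dynamic per-step privacy budget.** A $k$-dimensional subspace has $k(d-k)=\Theta(r_kd)$ degrees of freedom, so we make $\mu_k^2$ proportional to $r_k$. After Step 3, consecutive eigenvalues differ by at most a polynomial factor in $n$. The condition number is then $n^{O(d)}$, and the standard method handles it with $\tilde O(d^2/\mu)$ samples.

## 4 Theoretical Analysis

We count arithmetic operations, symmetric eigendecompositions and Gaussian draws as exact operations on real numbers.

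**Proposition 3** (Privacy guarantee). *Algorithm 1 is $\mu$-GDP. On every input it uses $\mathrm{poly}(n,\log\kappa,\log R)$ operations.*

*Proof.* See Appendix C. ∎

**Theorem 1** (Utility). *There is an absolute constant $c_0$ with the following property. Let $L=\ln(n\ln(\kappa R)/\beta)$. Suppose that Assumption 1 holds and*
$$n\ge c_0L^3\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\mu}\Big)+\frac{c_0}{\mu}\sqrt{\Big(1+\frac Ld\Big)\big(H(\Sigma)+d\ln R\big)}.\tag{5}$$
*Then, with probability at least $1-\beta$, the output of Algorithm 1 is within total variation distance $\alpha$ of $\mathcal N(\theta,\Sigma)$.*

*Proof.* See Appendix A. ∎

**Remark 1** (On the schedules). The algorithm does not need to know $H(\Sigma)$, and the prior bound $\kappa$ enters (5) only through $\log\log\kappa$. When $d\ge L$, the last term of (5) carries no extra logarithmic factor. With equal budgets, the same analysis would replace $\Gamma$ by $(\max_{k:J_k\ge1}r_k)\sum_kJ_k$, which can be larger by a factor of order $d$.

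**Theorem 2** (Lower bound for every spectrum). *Fix $\Sigma_0=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$. Consider the centered Gaussians whose $i$-th covariance eigenvalue lies in $[\lambda_i/2,2\lambda_i]$ for every $i$. Suppose that a $(\mu^2/2)$-zCDP algorithm learns each of them from $n$ samples, to total variation distance $1/4$ with probability $2/3$. Then*
$$\mu^2n^2\ge\tfrac23\big(H(\Sigma_0)-d^2\ln(16d)\big)-2.$$

**Corollary 1.** *The class (1) can be learned under $\mu$-GDP in polynomial time from*
$$\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\mu}+\frac{d\sqrt{\log\kappa}}{\mu}+\frac{\sqrt{d\log R}}{\mu}\Big)$$
*samples, where $\tilde O$ hides polylogarithmic factors in $d,1/\alpha,1/\beta,1/\mu,\log\kappa$ and $\log R$. For $\alpha\le1/4$ and $\beta\le1/3$, every $(\mu^2/2)$-zCDP learner needs $\Omega(d\sqrt{\log\kappa}/\mu)$ samples if $\kappa\ge(16d)^{20}$, and $\Omega(\sqrt{d\log R}/\mu)$ samples if $R\ge16$.*

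*Proof.* Both results are proved in Appendix B. ∎

**Remark 2** (Tightness). For small enough $\alpha$, a constant condition number, $\epsilon\le1$ and polynomially small $\delta$, learning under $(\epsilon,\delta)$-DP needs $\tilde\Omega(d^2/\alpha^2+d^2/(\alpha\epsilon))$ samples [Kamath et al., 2022a; Narayanan, 2023]. A $(\mu^2/2)$-zCDP learner is $(\epsilon,\delta)$-DP with $\epsilon=O(\mu\sqrt{\log(1/\delta)})$. So the first two terms of Corollary 1 are necessary, up to logarithms, whenever this $\epsilon$ is at most one. When $\kappa$ or $R$ is below the threshold in the corollary, its term is absorbed by the second term.

## 5 Comparison with Existing Methods

Our results are theoretical, and we report no experiments. Table 1 evaluates the polynomial-time upper bounds for centered Gaussians at constant accuracy and privacy.

| Method | Cost of conditioning | Total if $\log\kappa=d^2$ | Total for $s$-bit integer $\Sigma$ |
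|---|---|---|---|
| Pure DP [Hopkins et al., 2023] | $d^2\log\kappa$ | $d^4$ | $d^3s$ |
| zCDP [Kamath et al., 2019] | $d^{3/2}\sqrt{\log\kappa}$ | $d^{5/2}$ | $d^2\sqrt s$ |
| Dyn-Gap | $\sqrt{H(\Sigma)}\le d\sqrt{\log\kappa}$ | $d^2$ | $d^2+d\sqrt s$ |

*Table 1: Sample complexity bounds, up to logarithmic factors.*

The total bound improves on (2) only when $\log\kappa\gg d/\alpha^2$. The last column shows that this regime arises as soon as the prior knowledge is a bound on bit length. A positive definite matrix with integer entries of size at most $2^s$ has $\lambda_d\le d2^s$ and determinant at least one. After a public rescaling it satisfies (1) with $\kappa=(d2^s)^d$. In contrast,
$$H(\Sigma)\le d\sum_i\ln(\lambda_d/\lambda_i)\le d^2\ln(d2^s).$$

## 6 Conclusion

Dyn-Gap learns Gaussians under GDP in polynomial time, with near-optimal dependence on the condition number and on the whole spectrum. It applies decaying clipping bounds and uneven budgets to spectral projectors whose stability is certified by a convex program. Its constants and its polynomial running time are large. The certificate also uses about $d^2$ samples, which is harmless in total variation. We leave open the optimal dependence on $\kappa$ for efficient operator-norm estimation with fewer than $d^2$ samples.

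## References

- I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT, 2021.
- D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: Efficient, robust and optimal. STOC, 2023.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.
- M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
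- J. Du et al. Dynamic differential-privacy preserving SGD. arXiv preprint, 2021.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
- G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
- G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022a.
- G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. COLT, 2022b.
- P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT, 2022.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv preprint, 2023.
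- J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Trans. Inf. Theory, 1966.
- V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Zhu, Y. Huang, X. Wang, S. Ji, J. Xu. Dyn-D²P: Dynamic differentially private decentralized learning with provable utility guarantee. arXiv:2505.06651, 2025.

# Appendix

## A Proof of Theorem 1

Below, $c$ denotes an absolute constant that may change between occurrences. We choose $c_0$ large compared with all of them. We use three standard matrix facts.

- **(F1)** Rank-$k$ orthogonal projectors $P,P'$ satisfy $\|P-P'\|=\|(I-P)P'\|\le1$. Their difference has rank at most $2r_k$, so $\|P-P'\|_F\le\sqrt{2r_k}\|P-P'\|$.
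- **(F2)** Let $P$ be a rank-$k$ orthogonal projector, and let $\hat P$ project onto the $k$ highest eigenvectors of $Z\in\mathbb S^d$. Weyl's inequality gives $\|Z-\hat P\|\le\|Z-P\|$, so $\|\hat P-P\|\le2\|Z-P\|$.
- **(F3)** If $M\succ0$ and $\|E\|\le\delta<1$, then $\lambda_i\big((I+E)M(I+E)^\top\big)/\lambda_i(M)\in[(1-\delta)^2,(1+\delta)^2]$ for all $i$ (Ostrowski's theorem).

### A.1 The certificate on arbitrary datasets

For weights $p$, write $\hat S_p=\frac1n\sum_ip_iY_i$.

**Lemma 1.** *For every dataset $\mathcal Y$ and every $t\le m$:*

1. *If $t<m$ and $\mathcal Y'$ is adjacent to $\mathcal Y$, then $\mathcal K_t(\mathcal Y)\subseteq\mathcal K_{t+1}(\mathcal Y')$.*
2. *If $(p,A,Q,N)$ satisfies (4a)–(4c) at level $t$, then $\hat S_p\in\mathcal K_t(\mathcal Y)$.*
3. *If $S\in\mathcal K_t(\mathcal Y)$, then $S\preceq64\hat S_{p'}+3I$ for every $p'\in[0,1]^n$ with $\sum_ip'_i\ge n-m$.*

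*Proof.* For $V\in\mathbb S^d$, put
$$z_i=\langle Y_i,V\rangle,\qquad u=\sqrt{V^*QV},\qquad\phi_i=2\langle A_i,V\rangle z_i-p_iz_i^2.$$
Testing (4b) on the vectors $(z_i,-V)$ and $(z_i,-2V)$ gives
$$\phi_i\le u^2,\qquad\phi_i\le2u^2-\tfrac12p_iz_i^2.\tag{6}$$
Constraint (4c) says that, for all $V$,
$$\sum_i\phi_i+V^*(N+tI_D)V\ge(n/4-t)u^2.\tag{7}$$

*Part 1.* Set $p_i=0$ and $A_i=0$ for the changed record, and keep all other variables. By (6), the sum in (7) falls by at most $u^2$. The sum of the weights falls by at most one. Hence all constraints hold for $\mathcal Y'$ at level $t+1$.

*Part 2.* The right side of (7) is nonnegative. Cauchy–Schwarz and the second bound in (6) therefore give
$$\langle\hat S_p,V\rangle^2\le\frac1n\sum_ip_iz_i^2\le4u^2+\frac2nV^*(N+tI_D)V.$$
Since $\hat S_p\succeq0$, this is (4d).

*Part 3.* Take $V=vv^\top$ for a unit vector $v$. Then $V^*NV=0$ and $z_i\ge0$, and (4d) gives $v^\top Sv\le2u+1/4$. If $u\le1$, this is at most $3$.

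Suppose $u>1$. Then (7) gives $\sum_i\phi_i\ge(n/4-2m)u^2$. At most $2m$ indices have $p'_i<1/2$, and each contributes at most $u^2$. By (4b), $|\langle A_i,V\rangle|\le u$, so every other index has $\phi_i\le2uz_i\le4up'_iz_i$. Thus
$$4un\,v^\top\hat S_{p'}v\ge(n/4-4m)u^2\ge nu^2/8.$$
This gives $2u\le64\,v^\top\hat S_{p'}v$, which proves the claim. ∎

**Lemma 2.** *A deterministic procedure with $\mathrm{poly}(n,\log\kappa)$ operations returns $\hat\tau\in\{\tau,\tau+1\}$ with $\hat\tau\le m$, and a witness if $\hat\tau<m$. The value $\hat\tau$ has sensitivity at most $2$.*

*Proof.* Let $\mathcal F_t$ be the convex set defined by (4a)–(4d) and $s_k(S)\ge h$. We represent $N$ in an orthonormal basis of $\mathcal Z$. This basis is computable, because $\mathcal Z$ is defined by the vanishing of the coefficients of a quartic polynomial. The set $\mathcal F_t$ lies in a ball of radius $\Lambda^{O(1)}$ and has a separation oracle based on eigendecompositions.

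Suppose that $\mathcal F_t$ contains a point. At level $t+1$, this point satisfies the three constraints involving $t$ with slack at least $2/n$. For $\zeta\in(0,1)$, perturb it by
$$p_i\mapsto(1-\zeta)p_i+\zeta/2,\qquad A_i\mapsto(1-\zeta)A_i,\qquad Q\mapsto(1-\zeta)Q+\zeta I_D,$$
$$N\mapsto(1-\zeta)N,\qquad S\mapsto S+\zeta I.$$
Every constraint not involving $t$ now has slack at least $\zeta/2$. All variables and data are bounded by $\Lambda^{O(1)}$. So for a suitable $\zeta=\Lambda^{-O(1)}$, the other three constraints retain slack $1/n$. Hence $\mathcal F_{t+1}$ contains a ball of radius $\Lambda^{-O(1)}$.

The ellipsoid method finds a point of such a set in a number of steps polynomial in the dimension and $\log\Lambda$ [Grötschel et al., 1988]. Run it for that many steps on each of $\mathcal F_0,\dots,\mathcal F_{m-1}$. Return the first level at which it finds a point, or $m$ if it finds none. Then $\tau\le\hat\tau\le\tau+1$. By Lemma 1(1), $\tau$ has sensitivity at most one, so $\hat\tau$ has sensitivity at most two. ∎

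**Lemma 3.** *Let $(w,P)$ and $(w',P')$ be the values of $\mathrm{Gate}(\cdot\,;k,a,b)$ on adjacent datasets $\mathcal Y,\mathcal Y'$. Then $|w-w'|\le256/n$. If $w,w'>0$, then $\|P-P'\|\le17\sqrt{da/b}$.*

*Proof.* By Lemma 2, $|w-w'|\le4/(m-2)\le256/n$.

Suppose $w,w'>0$. Let $S,S'$ be the witness matrices, at levels $t,t'\le m-2$. Let $p$ be the weights in the witness for $\mathcal Y$. Since $w>0$,
$$t\le\hat\tau(\mathcal Y;k,a)-2<\tau(\mathcal Y;k,a).$$
Lemma 1(2) gives $\hat S_p\in\mathcal K_t(\mathcal Y)$, so $s_k(\hat S_p)<a$. Let $E$ be the span of the $k$ lowest eigenvectors of $\hat S_p$, and let $P_E$ project onto it.

We have $S\in\mathcal K_t(\mathcal Y)$, and Lemma 1(1) gives $S'\in\mathcal K_{t'+1}(\mathcal Y)$. By Lemma 1(3), both $v^\top Sv$ and $v^\top S'v$ are at most $64a+3\le67a$ for unit $v\in E$.

On the other hand, $S\succeq0$ and $s_{k+1}(S)\ge b$ imply
$$S\succeq(b/d)(I-P),\tag{8}$$
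and likewise for $S'$ and $P'$. By (F1), both $P$ and $P'$ are within $\sqrt{67da/b}$ of $P_E$. The triangle inequality completes the proof. ∎

### A.2 The certificate on Gaussian samples

Let $B=8dL$. Call $\mathcal Y$ *regular for* $\Sigma'\succ0$ if the vectors $g_i=\Sigma'^{-1/2}y_i$ and the matrices $\xi_i=g_ig_i^\top-I$ satisfy
$$\max_i\|g_i\|^2\le B,\qquad\Big\|\frac1n\sum_i\xi_i\Big\|_F\le\frac\alpha{16},\qquad\frac1n\sum_i\xi_i\xi_i^*\preceq\frac94I_D.\tag{9}$$

**Lemma 4.** *Under the hypotheses of Theorem 1, the following hold with probability at least $1-\beta/2$.*

- *For every invertible $W$, the dataset $(Wx_i)_i$ is regular for $W\Sigma W^\top$.*
- *The vectors $\Sigma^{-1/2}(x'_i-\theta)$ have norm at most $\sqrt B$, and their average has norm at most $\alpha/8$.*

*Proof.* The matrix $(W\Sigma W^\top)^{-1/2}W\Sigma^{1/2}$ is orthogonal, and (9) is invariant under orthogonal maps. So it suffices to treat $W=I$.

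A standard Gaussian vector satisfies $\Pr[\|g\|^2>2d+3x]\le e^{-x}$. Taking $x=2L$ and a union bound gives all the claims about vector norms, except with probability $\beta/6$. The standard sample covariance bound [Vershynin, 2018] gives $\|\frac1n\sum_i\xi_i\|\le c\sqrt{(d+L)/n}$, except with probability $\beta/6$. Multiplying by $\sqrt d$ gives the second condition in (9).

For the third condition, $\mathbb E\,\xi_i\xi_i^*=2I_D$. The matrices $\xi_i\xi_i^*\mathbf 1[\|g_i\|^2\le B]$ are independent and positive semidefinite, with norm at most $4B^2$ and mean at most $2I_D$. By the matrix Chernoff bound [Tropp, 2012], their average has an eigenvalue above $9/4$ with probability at most $D\exp(-n/(cB^2))$. This is at most $\beta/6$ by (5). ∎

**Lemma 5.** *Assume (5). Let $\mathcal Y$ be regular for $\Sigma'$, whose eigenvalues $\lambda'_i$ lie in $[1/2,2\kappa]$.*

1. *If $h\le\lambda'_k/2$, then $\hat\tau(\mathcal Y;k,h)\le1$. If $h>74d\lambda'_k$, then $\hat\tau(\mathcal Y;k,h)=m$.*
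2. *If $a>74d\lambda'_k$ and $b\le\lambda'_{k+1}/2$, then Gate returns $w=1$ and $\|P-P_\star\|\le\sqrt{a/b}$. Here $P_\star$ projects onto the $k$ lowest eigenvectors of $\Sigma'$.*

*Proof.* First, $\|y_i\|^2\le2\kappa B\le\kappa n$, so the certificate is defined. We exhibit a feasible point at level zero. For $V\in\mathbb S^d$, write $s=\langle\Sigma',V\rangle$ and $f=\|\Sigma'^{1/2}V\Sigma'^{1/2}\|_F$. Choose
$$p_i=1,\qquad A_i=3\Sigma',\qquad Q=9\Sigma'\Sigma'^*,\qquad V^*NV=\tfrac52n(f^2-s^2).$$
We have $N\in\mathcal Z$ because $f=s$ when $V=vv^\top$. Also $\|Q\|_F\le36d\kappa^2$ and $\|N\|_F\le20nd\kappa^2$. So (4a) and (4b) hold.

In the notation of Lemma 1, $u^2=9s^2$ and
$$\phi_i=6sz_i-z_i^2=5s^2+4s(z_i-s)-(z_i-s)^2,$$
where $z_i-s=\langle\xi_i,\Sigma'^{1/2}V\Sigma'^{1/2}\rangle$. By (9),
$$\frac1n\sum_i\phi_i\ge5s^2-\frac14|s|f-\frac94f^2\ge\frac{39}8s^2-\frac{19}8f^2.$$
Adding $V^*NV/n$ gives at least $\frac{19}8s^2\ge u^2/4$. Thus (7), and hence (4c), holds at level zero.

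By Lemma 1(2), $\hat S_{\mathbf 1}\in\mathcal K_0(\mathcal Y)$. By (9), $\frac{15}{16}\Sigma'\preceq\hat S_{\mathbf 1}\preceq\frac{17}{16}\Sigma'$. Hence $\tau=0$ when $h\le\lambda'_k/2$.

By Lemma 1(3), every $S\in\mathcal K_t(\mathcal Y)$ with $t\le m$ satisfies $S\preceq68\Sigma'+3I\preceq74\Sigma'$. Therefore $s_k(S)\le74d\lambda'_k$, which completes Part 1.

In Part 2, Part 1 gives $w=1$. For a unit vector $v$ in the range of $P_\star$, the witness satisfies $v^\top Sv\le74\lambda'_k\le a/d$. Now apply (8) and (F1). ∎

### A.3 Proof of the main result

The algorithm draws at most $cn^2\ln(\kappa R)$ standard Gaussian scalars, vectors and matrices. By Gaussian concentration and a union bound, with probability at least $1-\beta/2$:

- every scalar has absolute value at most $c\sqrt L$;
- every vector has norm at most $c\sqrt{d+L}$;
- every matrix has operator norm at most $c\sqrt{d+L}$.

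Assume this event and that of Lemma 4. The rest of the proof is deterministic. Here $\lambda_i$ denotes the eigenvalues of $\Sigma$.

**Step 1: the spectrum.** Each noise value in Spectrum is at most $c\sqrt d\,L/\mu\le m/4$ in absolute value. By Lemma 5(1), the search for $\lambda_k$ maintains $2^{\mathrm{lo}}\le74d\lambda_k$ and $2^{\mathrm{hi}}>\lambda_k/2$. It ends with $\mathrm{hi}=\mathrm{lo}+1$, so $\lambda_k/4<\hat\lambda_k\le74d\lambda_k$. Consequently,
$$a_k>150d\lambda_k,\qquad b_k\le\frac{\lambda_{k+1}}4,\qquad\frac{4\lambda_k}{\lambda_{k+1}}\le\eta_k^2\le\frac{10^8d^4\lambda_k}{\lambda_{k+1}}.\tag{10}$$

If $J_k\ge1$, then $\gamma_k\le2^{J_k}\le1/\eta_k$, and so
$$\gamma_k^2\le4^{J_k}\le\frac{\lambda_{k+1}}{4\lambda_k}.\tag{11}$$
Since $dr_k\le2k(d-k)$, (3) and (11) give $d\Gamma\le H(\Sigma)/\ln2$.

For every $k$ we also have $\gamma_k\ge1/(32dn\eta_k)$, and $\gamma_k=1$ when $J_k=0$. With (10), (11) and $n\ge c_0d^2$, this yields
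$$1\le\frac{\lambda_{k+1}}{\gamma_k^2\lambda_k}\le cd^6n^2\le n^5.\tag{12}$$

**Step 2: closing the gaps.** Put $\delta=1/(8d)$. We claim that after the indices $1,\dots,k$ have been processed or skipped,
$$(1-\delta)^{2k}\le\frac{\lambda_i(W\Sigma W^\top)}{\lambda_i\prod_{l=i}^k\gamma_l^2}\le(1+\delta)^{2k}\quad\text{for all }i,\tag{13}$$
where an empty product is one. Both bounds lie in $[1/2,2]$, and the denominator lies in $[1,\kappa]$ by (12).

The claim holds for $k=0$, and an index with $\gamma_k=1$ leaves $W$ unchanged. So assume (13) for $k-1$, and let $\gamma_k>1$.

Let $\Sigma'=W\Sigma W^\top$ before index $k$ is processed. Its eigenvalues $\lambda'_i$ lie in $[1/2,2\kappa]$, so no record is clipped. Moreover, $\lambda'_k$ and $\lambda'_{k+1}$ are within a factor of two of $\lambda_k$ and $\lambda_{k+1}$. By (10) and Lemma 5(2), $w=1$ and $\|P-P_\star\|\le\eta_k$.

Next we show by induction that $\|\hat P_j-P\|\le2^{-j}$. The case $j=0$ is (F1). If the bound holds at $j$, then (F1) gives $\|P-\hat P_j\|_F\le C_{k,j}$, so clipping is inactive and $Z=P+\sigma_{k,j}G$. By (5) and the bound on $d\Gamma$,
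$$\sigma_{k,j}\|G\|\le\frac{600\sqrt{2\Gamma}\,2^{-j}}{n\mu}\cdot c\sqrt{d+L}\le\frac{c\sqrt{(1+L/d)H(\Sigma)}}{n\mu}\,2^{-j}\le\frac{2^{-j}}4.$$
Now (F2) gives the bound at $j+1$.

It follows that $\|\hat P_{J_k}-P_\star\|\le2^{-J_k}+\eta_k\le2^{1-J_k}$. Let $W_\star=I+(\gamma_k-1)P_\star$. Since $\|W_\star^{-1}\|\le1$,
$$I+(\gamma_k-1)\hat P_{J_k}=(I+E)W_\star\qquad\text{with}\qquad\|E\|\le\gamma_k2^{1-J_k}=\delta.$$
Passing from $\Sigma'$ to $W_\star\Sigma'W_\star$ multiplies the $k$ lowest eigenvalues by $\gamma_k^2$ and fixes the others. Their order is preserved, because (11) gives $\gamma_k^2\le\lambda'_{k+1}/\lambda'_k$. Applying (F3) proves (13) for $k$.

By (12) and (13), the final eigenvalues lie in $[\lambda_dn^{-5(d-1)}/2,\ 2\lambda_d]$. The rescaled matrix passed to Finish, which we again call $W$, therefore satisfies
$$n^{-5d}I\preceq W\Sigma W^\top\preceq I.$$

**Step 3: the covariance.** Consider one of the first $T$ rounds of Finish, with $\Sigma'=W\Sigma W^\top\preceq I$. By (9), no record is clipped, and the empirical second moment is within $1/16$ of $\Sigma'$ in operator norm. Since $T=O(dL)$, the noise has operator norm at most
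$$\frac{cB\sqrt{T(d+L)}}{n\mu}\le\frac{cd^2L^2}{n\mu}\le\frac1{16}.$$
Thus $M=Z+I/8$ satisfies $\Sigma'\preceq M\preceq\Sigma'+I/4$. The next covariance $\Sigma''=M^{-1/2}\Sigma'M^{-1/2}$ obeys
$$\Sigma''\preceq I,\qquad\frac1{\lambda_1(\Sigma'')}\le1+\frac1{4\lambda_1(\Sigma')}.$$
After $T$ rounds, the reciprocal of the smallest eigenvalue is at most $4/3+n^{5d}4^{-T}\le3$. So $I/3\preceq W\Sigma W^\top\preceq I$.

The noise in the last covariance query has Frobenius norm at most $cBd\sqrt L/(n\mu)\le\alpha/48$. Together with (9), this gives
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\frac\alpha{16}+3\cdot\frac\alpha{48}=\frac\alpha8.$$

**Step 4: the mean.** Since $WW^\top\preceq W\Sigma W^\top\preceq I$, we have $\|W\theta\|\le R$. Let $\bar u$ be the average of the vectors $u_i=Wx'_i$. Lemma 4 gives $\|\bar u\|\le R+1$ and $\|u_i-\bar u\|\le2\sqrt B$.

If $\|\nu_j-\bar u\|\le R_j$, then round $j$ clips nothing, and $\nu_{j+1}$ equals $\bar u$ plus noise. In a round with $R_j\ge\sqrt B$, this noise has norm at most $cR_j\sqrt{T'(d+L)}/(n\mu)\le R_j/2$. So the invariant persists to the last round, whose noise has norm at most $cdL/(n\mu)\le\alpha/16$. Therefore
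$$\|\Sigma^{-1/2}(\hat\theta-\theta)\|\le\frac\alpha8+\frac{\sqrt3\,\alpha}{16}\le\frac\alpha4.$$

Finally, $x-\ln(1+x)\le x^2$ for $|x|\le1/2$. The formula for the divergence between Gaussians thus gives
$$\mathrm{KL}\big(\mathcal N(\hat\theta,\hat\Sigma)\,\|\,\mathcal N(\theta,\Sigma)\big)\le\frac12\Big(\frac{\alpha^2}{16}+\frac{\alpha^2}{64}\Big).$$
Pinsker's inequality completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 1

We use the packing method of Bun and Steinke [2016]. Suppose that $M$ distributions have pairwise total variation distance greater than $1/2$. A learner with error $1/4$ and success probability $2/3$ identifies a uniformly chosen one with probability at least $2/3$. By Proposition 2 and convexity of the divergence, the mutual information between this choice and the output is at most $\mu^2n^2/2$. Fano's inequality gives
$$\mu^2n^2\ge\tfrac43\ln M-2.\tag{14}$$

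**Proof of Theorem 2.** Consider upper triangular matrices $U$ with unit diagonal. For $i<j$, let $U_{ij}$ range over the integer multiples of $4\sqrt{\lambda_i/\lambda_j}$ in $[0,1/(4d)]$. This entry has at least $\sqrt{\lambda_j/\lambda_i}/(16d)$ choices, so the number $M$ of matrices satisfies
$$\ln M\ge\tfrac12\big(H(\Sigma_0)-d^2\ln(16d)\big).$$
Since $\|U-I\|\le1/4$, (F3) shows that every $\mathcal N(0,U\Sigma_0U^\top)$ belongs to the class.

Let $U\ne U'$. Choose a column $j$ in which they differ, and the largest $i$ with $U_{ij}\ne U'_{ij}$. Since $U^{-1}$ is upper triangular with unit diagonal,
$$(U^{-1}U')_{ij}=\big(U^{-1}(U'-U)\big)_{ij}=U'_{ij}-U_{ij}.$$
Hence $(U^{-1}x)_i$ has variance $\lambda_i$ under the Gaussian for $U$, and at least $16\lambda_i$ under the Gaussian for $U'$. The event $|(U^{-1}x)_i|\le2\sqrt{\lambda_i}$ has probability above $0.95$ under the first and below $0.39$ under the second. Their distance exceeds $1/2$, and (14) applies. ∎

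**Proof of Corollary 1.** The upper bound follows from Theorem 1, Proposition 3 and (3).

For the bound in $\kappa$, apply Theorem 2 with $\lfloor d/2\rfloor$ eigenvalues equal to $2$ and the rest equal to $\kappa/2$. The resulting class satisfies (1), and $H(\Sigma_0)\ge(d^2/5)\ln(\kappa/4)$. For $\kappa\ge(16d)^{20}$, this gives $\mu^2n^2\ge(d^2/20)\ln\kappa$.

For the bound in $R$, the ball of radius $R$ contains at least $(R/2)^d$ points at pairwise distance at least $2$. Gaussians with these means and covariance $I$ have pairwise distance above $0.68$. For $R\ge16$, (14) gives $\mu^2n^2\ge(d/2)\ln R$. ∎

## C Proof of Proposition 3

Changing one input record changes at most one $x_i$ or one $x'_i$. Given the earlier releases, $W$ is fixed, so applying $W$ and clipping preserves adjacency.

Spectrum makes at most $d\ell$ queries of sensitivity two, each with budget $\mu/(2\sqrt{d\ell})$. It is therefore $(\mu/2)$-GDP.

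Condition on its output. This fixes the schedules in Algorithm 1, and $a_k\ge1$ because $\hat\lambda_k\ge1/2$. Consider the query $w\,\mathrm{Clip}(P-\hat P_j;C_{k,j})$ on two adjacent datasets.

- If either gate is zero, Lemma 3 bounds the change by $256C_{k,j}/n$.
- If both gates are positive, we use Lemma 3, (F1) and the fact that clipping is nonexpansive. Since $\eta_k\le2^{-j}/n$ for $j<J_k$, the change is at most
$$\frac{256C_{k,j}}n+17\sqrt{2r_k}\,\eta_k\le\frac{273C_{k,j}}n.$$

Each release is thus $\mu_k$-GDP. As $\sum_kJ_k\mu_k^2\le\mu^2/4$, Step 3 of Algorithm 1 is $(\mu/2)$-GDP for every output of Spectrum.

In Finish, the covariance queries have sensitivity at most $2B/n$, and their squared budgets sum to $\mu^2/4$. The mean queries have sensitivity at most $2C_j/n$, and their squared budgets sum to at most $\mu^2/4$. By Proposition 1, the four parts together are $\mu$-GDP.

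On every input, $\hat\lambda_k\in[1/2,2\kappa]$, so $J_k=O(\log\kappa)$. All loops have polynomial length, and Lemma 2 bounds the cost of each certificate. ∎

## D Pseudocodes of the Subroutines

**Algorithm 2: Spectrum**

Let $\ell=\lceil\log_2(\lceil\log_2\kappa\rceil+1)\rceil$ and $y_i=\mathrm{Clip}(x_i;\sqrt{\kappa n})$. For each $k=1,\dots,d$:

1. Set $\mathrm{lo}=-1$ and $\mathrm{hi}=\lceil\log_2\kappa\rceil$.
2. While $\mathrm{hi}-\mathrm{lo}>1$:
   - Put $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and release $\hat\tau(\mathcal Y;k,2^j)+\mathcal N(0,16d\ell/\mu^2)$.
   - Set $\mathrm{lo}=j$ if the result is below $m/2$, and $\mathrm{hi}=j$ otherwise.
3. Output $\hat\lambda_k=2^{\mathrm{lo}}$.

**Algorithm 3: Finish($W$)**, following Kamath et al. [2019] and Biswas et al. [2020]

Let $L=\ln(n\ln(\kappa R)/\beta)$, $B=8dL$, $T=\lceil5d\log_4n\rceil$ and $T'=\lceil\log_2(R+1)\rceil$. A *covariance query with budget $\mu'$* sets $y_i=\mathrm{Clip}(Wx_i;\sqrt B)$, draws a standard Gaussian $G\in\mathbb S^d$, and releases
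$$Z=\frac1n\sum_iy_iy_i^\top+\frac{2B}{n\mu'}G.$$

1. Repeat $T$ times: make a covariance query with budget $\mu/\sqrt{8T}$, and set $W\leftarrow(Z+I/8)^{-1/2}W$.
2. Make a covariance query with budget $\mu/\sqrt8$, and set $\hat\Sigma=W^{-1}ZW^{-\top}$.
3. Set $u_i=Wx'_i$ and $\nu_0=0$. For $j=0,1,\dots$:
   - Put $R_j=(R+1)2^{-j}$ and $C_j=R_j+2\sqrt B$.
   - Put $\mu'=\mu/\sqrt{8T'}$ if $R_j\ge\sqrt B$, and $\mu'=\mu/\sqrt8$ otherwise.
   - Release $\nu_{j+1}=\nu_j+\frac1n\sum_i\mathrm{Clip}(u_i-\nu_j;C_j)+\frac{2C_j}{n\mu'}\mathcal N(0,I)$.
   - If $R_j<\sqrt B$, set $\hat\theta=W^{-1}\nu_{j+1}$ and stop.
4. Return $\mathcal N(\hat\theta,\hat\Sigma)$.

If $Z+I/8$ in Step 1 or $Z$ in Step 2 is not positive definite, return $\mathcal N(0,I)$ instead. This test uses only released values, and it never triggers on the event analyzed in Appendix A.3.
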